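# Exact Convergence Rates for Tikhonov Regularization in One-Dimensional Phase Retrieval without a Source Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofmann, Kaltenbacher, Pöschl and Scherzer obtained a convergence rate for Fourier phase retrieval from a source condition which forces the initial guess to have the Fourier phase of the solution, up to sign. We ask what the rate is for an ordinary guess. We treat real signals on an interval, with $L^2$ norms for the data and the penalty. The answer is an explicit function $\psi$, computed from a Szegő-type integral of the exact data $v$. If $v(s)=O(s^{-2})$ and the guess is smooth and nondegenerate, then the worst-case error under the best parameter choice has exact order $\psi(\delta)$. The guess $e^{-t}$ is nondegenerate for all data. Generic smooth guesses are nondegenerate if the solution fills the interval and the non-real zeros of the intensity are simple. Smoothness is harmful here: the hat function has the rate $\delta^{2/5}$, and infinitely smooth solutions have no Hölder rate. For nondegenerate guesses and $v(s)=O(|s|^{-1})$, the variational source condition of the above authors holds if and only if $1/((1+s^2)v)$ is square integrable.

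## 1 Introduction

We consider the equation
$$F(u):=|\hat u|=v,\qquad u\in U:=L^2_{\mathbb R}(0,1),\quad v\in V:=L^2_{\mathbb R}(\mathbb R). \tag{1}$$
Given data with $\|v^\delta-v\|\le\delta$, an initial guess $u_0$ and an exponent $1<p<\infty$, let $u_\alpha^\delta$ denote any minimizer of
$$\boxed{\mathcal T_\alpha(u):=\|F(u)-v^\delta\|^p+\alpha\mathcal R(u),\qquad \mathcal R(u):=\|u-u_0\|^2.} \tag{2}$$
This is the Hilbert space case of the first example of Hofmann, Kaltenbacher, Pöschl and Scherzer [10]. As there, the signals are supported in a fixed interval. Let $u^\dagger$ be an $\mathcal R$-minimizing solution and $\xi=2(u^\dagger-u_0)$. The source condition introduced in [10, (14)] reads
$$\langle\xi,u^\dagger-u\rangle\le\beta_1\|u-u^\dagger\|^2+\beta_2\|F(u)-v\|,\qquad \beta_1<1, \tag{3}$$
and it yields $\|u_\alpha^\delta-u^\dagger\|=O(\sqrt\delta)$.

To verify (3), the authors assume that $\hat u_0\overline{\hat u^\dagger}$ is real valued [10, (31)]. The same assumption underlies the earlier rates in [4]. It means that the phase to be retrieved is already known up to sign. We ask what happens without it.

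For $u_0\in H^1(\mathbb R)$ the assumption makes the correlation $a\mapsto\int u_0(t+a)u^\dagger(t)\,dt$ even. Its derivative at zero,
$$\mu:=\langle u_0',u^\dagger\rangle ,$$
then vanishes. We study the case $\mu\neq0$, in which the penalty pulls the solution towards one end of the interval. The paper has three aims, all under the nondegeneracy conditions of Assumption 2.1.

1. For $v(s)=O(s^{-2})$ we determine the exact order of the worst-case error (Theorem 5.1). It is
$$\boxed{\psi(\delta):=\inf_{\lambda>0}\Big\{J(\lambda)+\frac{\delta^2}{\lambda}\Big\},\qquad J(\lambda):=\int_{\mathbb R}\log\Big(1+\frac{\lambda}{(1+s^2)v(s)^2}\Big)\frac{ds}{1+s^2}.} \tag{4}$$
No lower bound on $v$ and no separation of its zeros is needed.

2. For $v(s)=O(|s|^{-1})$ we show that (3) holds precisely when $1/((1+s^2)v)\in L^2(\mathbb R)$ (Corollary 5.2). Thus the source condition asks the solution to be rough.

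3. We show that the nondegeneracy conditions hold for generic guesses under mild assumptions on the data, and for one fixed guess for all data with the above decay (Theorem 3.3).

The $L^{\bar p}$ penalties with $\bar p<2$ and the entropy penalty of [10] are not treated. Related work is discussed in Remark 5.4.

## 2 Notation and Assumptions

Elements of $U$ are extended by zero. We put
$$\hat u(z)=\frac1{\sqrt{2\pi}}\int_0^1u(t)e^{izt}dt,\qquad Q_u(z)=\hat u(z)\hat u(-z),\qquad q(s)=\frac1{1+s^2}.$$
Then $\hat u(-\bar z)=\overline{\hat u(z)}$, $Q_u=F(u)^2$ on $\mathbb R$, and $\|F(u)\|=\|u\|$. We write $\langle u_0,w\rangle=\int_0^1u_0w$ also for complex $w$. Constants $c,C>0$ may depend on $v$, $u_0$ and $p$, and $\asymp$ denotes two-sided bounds.

We use the following classical facts; see [9, Chapter II] and [5, Sections 6.8 and 7.5].

- **(F1)** The $L^2$ norm of $\hat u$ on a fixed horizontal line is equivalent to $\|u\|$.
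- **(F2)** If the product of $\hat u$ with a rational function bounded at infinity is entire, it is the transform of a function in $L^2(0,1)$.
- **(F3)** For $u\ne0$ the function $q\log|\hat u|$ is integrable. In the upper half-plane $\mathbb C_+$, $\hat u$ is the product of an outer function, a Blaschke product and $e^{iaz}$, where $a=\min\operatorname{supp}u$.
- **(F4)** An entire function of exponential type at most $1$ which is even, nonnegative and integrable on $\mathbb R$, and not identically zero, equals $Q_u$ for some $u\in U$ with $\hat u$ outer.

Throughout, $v\ne0$ and the solution set $S=\{u\in U:F(u)=v\}$ is nonempty. On $S$, minimizing $\mathcal R$ is the same as maximizing $\langle u_0,\cdot\rangle$. We write $f=\hat u^\dagger$ and $Q=Q_{u^\dagger}$. The *intensity* $Q$ depends only on $v$.

For a real zero $x$ of $f$, define $w_x\in L^2(0,1)$ by $\hat w_x=if/(z-x)$, and put
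$$\omega(x):=\operatorname{Re}\langle u_0,w_x\rangle=\int_0^1\!\!\int_0^tu_0(t)u^\dagger(t')\cos\big(x(t-t')\big)\,dt'\,dt .$$

**Assumption 2.1.**

1. *$v(s)=O(|s|^{-1})$ and $u_0\in H^4(0,1)$.*
2. *The $\mathcal R$-minimizing solution $u^\dagger$ is unique, and $\mu\ne0$.*
3. *$f$ has no pair $z,\bar z$ of non-real zeros.*
4. *$\omega(x)\ne0$ at every real zero $x$ of $f$.*

**Remark 2.2.** The decay in item 1 holds if a solution has bounded variation. The stronger decay $O(s^{-2})$ holds if its derivative on $\mathbb R$ has bounded variation. Item 4 is used only for lower bounds. The reflection $t\mapsto1-t$ preserves $F$ and Assumption 2.1 and changes the sign of $\mu$. In the proofs we may therefore take $\mu<0$.

**Lemma 2.3.** *The function $\psi$ is concave and increasing, with $\psi(0+)=0$. Moreover:*

*(a) If $\lambda J(\lambda)=\delta^2$, then $J(\lambda)\le\psi(\delta)\le2J(\lambda)$.*

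*(b) $\int q\log(1+|e|/v)\,ds\le\psi(\|e\|)$ for all $e\in V$.*

*(c) For small $\delta$ we have $\psi(\delta)\ge c\delta$. If $f$ has a real zero of order $n$, then $\psi(\delta)\ge c\delta^{2/(2n+1)}$.*

*(d) If $q/v\in L^2$, then $\psi(\delta)\le C\delta$. Otherwise $J(\lambda)/\lambda\to\infty$ and $\psi(\delta)/\delta\to\infty$ as $\lambda,\delta\to0$.*

*Proof.* By (F3), $J$ is finite, concave and increasing, and $J(0+)=0$. The formula $\psi(\delta)=\inf_{t>0}\{J(\delta t)+\delta/t\}$ gives the first assertion, and monotonicity of $J$ gives (a).

For (b), use $\log(1+x)\le\log(1+y)+x^2/y$ with $x=|e|/v$ and $y=\lambda q/v^2$. Multiply by $q$ and integrate.

For small $\lambda$ we have $J(\lambda)\ge c\lambda$, and a real zero of order $n$ gives $J(\lambda)\ge c\lambda^{1/(2n)}$. Finally, $J(\lambda)/\lambda$ increases to $\|q/v\|^2$ as $\lambda\downarrow0$. Together with (a) this proves (c) and (d). □

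Concavity gives $\psi(t\delta)\le t\psi(\delta)$ for $t\ge1$, which we use without comment.

It is convenient to evaluate the penalty away from the real axis. Fix $h\in[1,2]$ with $f(ih)\ne0$, and extend $e^{ht}u_0(t)$ to an element of $H^4(\mathbb R)$. Fourier inversion gives a function $\varphi$ with $(1+|x|)^4\varphi\in L^2$ such that
$$\Gamma(G):=\int_{\mathbb R}\varphi(x)G(x+ih)\,dx\quad\text{satisfies}\quad\Gamma(\hat w)=\langle u_0,w\rangle,\quad\Gamma(iz\hat w)=\langle u_0',w\rangle$$
for all $w\in L^2(0,1)$. For $\operatorname{Im}\zeta\le0$ put
$$K(z,\zeta):=\frac{iz\zeta}{\zeta-z}=iz+\frac{iz^2}{\zeta-z},\qquad K(z,\infty):=iz .$$
On the line $\operatorname{Im}z=h$ we have $|K|\le2|z|^2$. Dominated convergence gives
$$\Gamma\big(fK(\cdot,\zeta)\big)\to\mu\qquad\text{as }\zeta\to\infty. \tag{5}$$
The Blaschke factor of a point $z_j\in\mathbb C_+$ can be written as
$$b_j(z):=\frac{1-z/z_j}{1-z/\bar z_j}=1+m_jK(z,\bar z_j),\qquad m_j:=\frac{2\operatorname{Im}z_j}{|z_j|^2}. \tag{6}$$
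Thus a distant zero acts on the penalty like a small translation.

## 3 Well-posedness and Selection of the Solution

**Theorem 3.1. (Well-Posedness)** *For all $\alpha>0$ and $v^\delta\in V$ the functional (2) has a minimizer. The set $S$ is compact. If $u^\dagger$ is unique, $F(u_k)\to v$ and $\limsup\mathcal R(u_k)\le\mathcal R(u^\dagger)$, then $u_k\to u^\dagger$ in norm.*

*Proof.* If $u_k\rightharpoonup u$ in $U$, then $\hat u_k\to\hat u$ pointwise. By Fatou's lemma $\mathcal T_\alpha$ is weakly lower semicontinuous, which gives existence. If in addition $F(u_k)\to v$, then $F(u)=v$ and $\|u_k\|\to\|v\|=\|u\|$, so $u_k\to u$ in norm. The remaining assertions follow. □

**Lemma 3.2.** *Let $u_0\in H^4(0,1)$, and let $u^\dagger$ be any $\mathcal R$-minimizing solution with $\mu<0$. Then $f$ is an outer function times a finite Blaschke product.*

*Proof.* If $u^\dagger$ vanished near $0$, a shift to the left by a small $\varepsilon$ would give a solution. It would increase $\langle u_0,\cdot\rangle$ by $|\mu|\varepsilon+o(\varepsilon)$, which is impossible. Hence $a=0$ in (F3).

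Let $z_j\in\mathbb C_+$ be a zero of $f$. Let $b$ be the product of the factors (6) for the points of the set $\{z_j,-\bar z_j\}$, and let $n\in\{1,2\}$ be their number. By (F2), $\hat w=f/b$ defines a solution $w$. If $|z_j|\to\infty$, then $m_j\to0$ and $b\to1$ pointwise on $\mathbb R$, so $w\to u^\dagger$. By (5) and (6),
$$0\le\langle u_0,u^\dagger-w\rangle=\Gamma\big(\hat w(b-1)\big)=n\,m_j\,(\mu+o(1)).$$
This fails for large $|z_j|$, so there are only finitely many zeros in $\mathbb C_+$. □

**Theorem 3.3. (Genericity)** *Let $v(s)=O(|s|^{-1})$.*

*(a) Assumption 2.1 holds for $u_0(t)=e^{-t}$.*

*(b) Suppose that the support of some solution contains both $0$ and $1$, and that the non-real zeros of $Q$ are simple. Then Assumption 2.1 holds for all $u_0$ in a dense $G_\delta$ subset of $H^4(0,1)$.*

*Proof.* (a) Here $\langle u_0,u\rangle=\sqrt{2\pi}\,\hat u(i)$. By (F3) and (F4), the unique maximizer in $S$ is the solution with $f$ outer and $f(i)>0$. Item 3 follows. Moreover $\mu=-\sqrt{2\pi}f(i)$ and $\omega(x)=\sqrt{2\pi}f(i)/(1+x^2)$.

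(b) Item 3 holds because a conjugate pair of zeros of $f$ gives a multiple zero of $Q$. All solutions have the same autocorrelation. By Titchmarsh's convolution theorem, their supports all contain $0$ and $1$.

Let $\mathcal G$ be the set of guesses such that $\langle u_0',w\rangle\ne0$ for every maximizer $w$ of $\langle u_0,\cdot\rangle$ on $S$. It is open because $S$ is compact. If it were not dense, there would be a ball in $H^4(\mathbb R)$ none of whose elements restricts to an element of $\mathcal G$.

Put $M(\phi)=\max_{w\in S}\langle\phi,w\rangle$ and $\phi_a=\phi(\cdot+a)$. The function $a\mapsto M(\phi_a)$ is Lipschitz. Wherever it is differentiable, its derivative is $\langle\phi_a',w\rangle$ for every maximizer $w$. It is therefore constant as long as $\phi_a$ stays in the ball.

Let $\phi$ be the centre of the ball and let $a>0$ be small. For all sufficiently small $\chi\in C_c^\infty(1,1+a)$ we get
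$$M(\phi_a+\chi_a)=M(\phi+\chi)=M(\phi)=M(\phi_a).$$
A maximizer for $\phi_a$ is then orthogonal to all $\chi_a$, so it vanishes on $(1-a,1)$. This contradiction shows that $\mathcal G$ is dense.

By Lemma 3.2 and its reflected version, the maximizers for guesses in $\mathcal G$ lie in a fixed countable subset of $S$. A tie between two of them places $u_0$ in one of countably many closed hyperplanes. The same holds for the equations $\omega(x)=0$, because $\operatorname{Re}w_x$ has the nonzero transform $izf/(z^2-x^2)$. Removing these hyperplanes from $\mathcal G$ leaves a dense $G_\delta$ set. □

## 4 A Sharp Variational Inequality

In this section Assumption 2.1 holds and $\mu<0$. By Lemma 3.2 and (5) we can fix $r\ge2$ with the following properties. The disc $D=\{|z|<r\}$ contains all zeros of $f$ in $\mathbb C_+$, the function $Q$ has no zero on $\partial D$, and
$$\big|\Gamma(fK(\cdot,\zeta))-\mu\big|\le|\mu|/2\qquad\text{for }|\zeta|\ge r,\ \operatorname{Im}\zeta\le0. \tag{7}$$

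We first deal with the zeros in $D$. Let $P_u$ be the monic polynomial formed from the zeros of $\hat u$ in $D$, and let $P=P_{u^\dagger}$. If the two degrees agree, (F2) allows us to define $\tilde u\in U$ by
$$\hat{\tilde u}=\hat u\,P/P_u .$$

**Lemma 4.1.** *(a) Let $|Q_u-Q|\le\theta$ for $|z|\le r+1$, with $\theta$ sufficiently small. Then $\deg P_u=\deg P$, and*
$$F(\tilde u)=(1+O(\theta))\,v\ \text{ on }[-r,r],\qquad F(\tilde u)=(1+O(\theta))\,F(u)\ \text{ elsewhere}.$$
*If $z_0\in D$ is a zero of $Q$ of order $n$, the monic polynomial formed from the $n$ nearby zeros of $Q_u$ is $(z-z_0)^n+O(\theta)$, coefficientwise.*

*(b) Let $\|u-u^\dagger\|$ be sufficiently small and $\rho=\|F(u)-v\|$. Then (a) applies with $\theta=C\rho$, and $\|u-\tilde u\|\le C\psi(\rho)$.*

*Proof.* (a) On a fixed circle in $\overline D$ free of zeros of $Q$ we have $Q_u'/Q_u=Q'/Q+O(\theta)$. By the argument principle the number of enclosed zeros is unchanged, and their power sums change by $O(\theta)$. So do the coefficients of the corresponding monic polynomial. This proves the last assertion.

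For the circle $\partial D$ it shows that the degrees agree and that
$$\Pi(z):=\frac{P(z)P(-z)}{P_u(z)P_u(-z)}=1+O(\theta)\qquad(|z|\ge r).$$
On $\mathbb R$ we have $F(\tilde u)^2=\Pi Q_u$. The function $\Pi Q_u/Q$ is holomorphic on $\overline D$. It equals $1+O(\theta)$ on $\partial D$, and hence also in $D$.

(b) The function $Q_u-Q$ has spectrum in $[-1,1]$ and $L^1(\mathbb R)$ norm at most $C\rho$. It is therefore $O(\rho)$ on compact sets. By (F1) on the line $\operatorname{Im}z=2r$, it suffices to show that the coefficients of $P_u-P$ are $O(\psi(\rho))$. By Hurwitz's theorem the zeros of $P_u$ form clusters around those of $P$.

If $z_0$ is a non-real zero of $P$, then $f(-z_0)\ne0$ by item 3 of Assumption 2.1. Near $z_0$ the zeros of $\hat u$ are thus those of $Q_u$. By (a), the polynomial of this cluster changes by $O(\rho)$.

Let $x$ be a real zero of order $n$, and let $d$ be the largest distance from $x$ of the $n$ nearby zeros of $\hat u$. Suppose $d>0$. As $u\to u^\dagger$, we have uniformly for $|s|\le1$
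$$d^{-n}\hat u(x+ds)=g(s)(c_0+o(1)),\qquad d^{-n}f(x+ds)=s^n(c_0+o(1)),\qquad c_0\neq0 .$$
Here $g$ is monic of degree $n$, with all zeros in the closed unit disc and at least one on the unit circle. These polynomials form a compact set, and none of them satisfies $|g(s)|=|s|^n$ on $(-1,1)$. Hence $\rho\ge c\,d^{n+1/2}$. Lemma 2.3(c) now gives $d\le C\psi(\rho)$. □

Next we encode everything outside $D$ in one signed measure. Let $w\in U$ be such that $\hat w$ and $f$ have the same zeros in $\overline D$, counted with multiplicity. Put
$$\Phi=\hat w/f,\qquad \ell=\log|\Phi|\ \text{ on }\mathbb R,\qquad \eta=\max_{[-r,r]}|\ell|+\|F(w)-v\| .$$
Let $z_j$ be the zeros of $\hat w$ in $\mathbb C_+\setminus D$ and $a=\min\operatorname{supp}w$. Define
$$\nu:=a\,\delta_\infty+\sum_jm_j\,\delta_{\bar z_j}-\frac{\ell(t)}{\pi t^2}\mathbf 1_{|t|>r}\,dt ,$$
where $\delta_\zeta$ is the unit mass at $\zeta$. Let $\tau_+$ and $\tau_-$ be the masses of the positive and negative parts of $\nu$, and let $\tau=\tau_++\tau_-$. These are finite by (F3).

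**Lemma 4.2.** *Suppose that $\Phi(ih)>0$. Then*
$$\tau_-\le C\psi(\eta),\qquad\tau_+\le C\big(\tau_-+\eta+|\log\Phi(ih)|\big). \tag{8}$$
*If $\tau+\eta$ is sufficiently small, then*
$$\tfrac14|\mu|\tau_--2|\mu|\tau_+-C\eta\ \le\ \langle u_0,w-u^\dagger\rangle\ \le\ 2|\mu|\tau_--\tfrac14|\mu|\tau_++C\eta \tag{9}$$
*and*
$$\|w-u^\dagger\|^\kappa\le C(\tau+\eta). \tag{10}$$
*Here $\kappa=2$ is always admissible, and $\kappa=1$ is admissible if $v(s)=O(s^{-2})$.*

*Proof.* Put $e=F(w)-v$. Since $\ell^+\le\log(1+|e|/v)$, the bound on $\tau_-$ follows from Lemma 2.3(b).

By Lemma 3.2, (F3) and the evenness of $\ell$, we have in $\mathbb C_+$, up to a unimodular constant,
$$\Phi(z)=\exp\Big(\Lambda(z)+iaz-\int_{|t|>r}K(z,t)\frac{\ell(t)}{\pi t^2}dt\Big)\prod_jb_j(z),\qquad\Lambda(z)=\frac1{\pi i}\int_{-r}^r\frac{\ell(t)}{t-z}dt. \tag{11}$$
In particular
$$\log\Phi(ih)=\frac h\pi\int\frac{\ell(t)\,dt}{t^2+h^2}-ah+\sum_j\log|b_j(ih)| .$$
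Moreover $\log|b_j(ih)|\le-\frac12(1-|b_j(ih)|^2)\le-m_j/4$. This gives the bound on $\tau_+$.

Now let $\tau+\eta$ be small. On the line $\operatorname{Im}z=h$ put
$$L=\Lambda+\int K(z,\zeta)\,d\nu(\zeta),\qquad A=|\Lambda|+\int|K(z,\zeta)|\,d|\nu|(\zeta)\le C\eta+2|z|^2\tau .$$
At $z=ih$ the right-hand side of (11) is real by symmetry, and it equals $1+O(\tau+\eta)$. So the unimodular constant is $1$. We claim that
$$|\Phi-1-L|\le C(1+|\Phi|)A^2,\qquad|\Phi-1|\le C(1+|\Phi|)\min(1,A). \tag{12}$$
Where $A>1$ this is trivial. Where $A\le1$, expanding (11) with the help of (6) gives $|\Phi-1-L|\le e^A-1-A$.

Apply $\Gamma$ to $\hat w-f=f(\Phi-1)$. By (12), (F1) and $(1+|x|)^4\varphi\in L^2$,
$$\langle u_0,w-u^\dagger\rangle=\int\Gamma\big(fK(\cdot,\zeta)\big)\,d\nu(\zeta)+O(\eta+\tau^2).$$
Taking real parts and using (7) yields (9).

- **Case $\kappa=2$.** Let $\Phi_+$ be the outer function with modulus $e^{-\ell^+}$ and $\Phi_+(ih)>0$, and let $\Phi_-=\Phi\Phi_+$. Both are bounded by $1$ in $\mathbb C_+$, and $\Phi_\pm(ih)\ge1-C(\tau+\eta)$. Since $|1-\Phi_\pm|^2\le2\operatorname{Re}(1-\Phi_\pm)$, Poisson's formula gives
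$$\int q\,|1-\Phi_\pm|^2ds\le C(\tau+\eta).$$
Now (10) follows from $\hat w-f=\hat w(1-\Phi_+)+f(\Phi_--1)$, together with $|\hat w|\le v+|e|$ and $v^2\le Cq$.

- **Case $\kappa=1$.** Multiplication by a test function equal to $e^{-ht}$ on $[0,1]$ shows that $\hat w(\cdot+ih)$ is the convolution of $\hat w$ with a fixed Schwartz function. The same holds for $f$. Since $v\le Cq$, it follows that
$$|f(x+ih)|+|\hat w(x+ih)|\le Cq(x)+E(x),\qquad\|E\|\le C\|e\|.$$
By (12) and (F1), $\|w-u^\dagger\|\le C\|qA\|+C\eta$, where the norm is taken on the line $\operatorname{Im}z=h$. On that line $q|K(z,\zeta)|\le C/|z|+C/|\zeta-z|$, so $\|qK(\cdot,\zeta)\|\le C$ uniformly in $\zeta$. Minkowski's inequality gives $\|qA\|\le C(\tau+\eta)$. □

**Theorem 4.3. (Variational Inequality)** *Let items 1–3 of Assumption 2.1 hold. Let $\kappa=2$, or let $\kappa=1$ and $v(s)=O(s^{-2})$. Then*
$$\boxed{c\,\|u-u^\dagger\|^\kappa\le\mathcal R(u)-\mathcal R(u^\dagger)+C\,\psi(\|F(u)-v\|)\qquad\text{for all }u\in U.} \tag{13}$$

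*Proof.* Put $\rho=\|F(u)-v\|$, and first let $\|u-u^\dagger\|$ be small. We apply Lemma 4.2 to $w=\tilde u$. By Lemma 4.1 we have $\eta\le C\rho$ and $\|u-w\|\le C\psi(\rho)$. In particular $\Phi(ih)$ is close to $1$. By (8), $\tau$ is small and $\tau_-\le C\psi(\rho)$.

Since $\|u\|^2-\|u^\dagger\|^2=O(\rho)$, the upper bound in (9) gives
$$\mathcal R(u)-\mathcal R(u^\dagger)=\|u\|^2-\|u^\dagger\|^2-2\langle u_0,u-u^\dagger\rangle\ge\tfrac12|\mu|\tau_+-C\psi(\rho).$$
By (10), $\|u-u^\dagger\|^\kappa\le C(\tau_++\psi(\rho))$. This proves (13) near $u^\dagger$.

For large $\|u\|$ the inequality follows from the quadratic growth of $\mathcal R$. On the remaining bounded set, Theorem 3.1 provides an $\varepsilon>0$ such that $\rho\ge\varepsilon$ or $\mathcal R(u)\ge\mathcal R(u^\dagger)+\varepsilon$. There it suffices to enlarge $C$ and decrease $c$. □

**Theorem 4.4. (Sharpness)** *Let Assumption 2.1 hold, and let $q/v\notin L^2$. Then for all small $\delta$ there are $u_\delta\in U$ such that $u_\delta\to u^\dagger$ as $\delta\to0$ and*
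$$\|F(u_\delta)-v\|\le\delta,\qquad\mathcal R(u_\delta)\le\mathcal R(u^\dagger)-c\,\psi(\delta).$$

*Proof.* Choose $\lambda$ with $\lambda J(\lambda)=\delta^2$, and write $J=J(\lambda)$. By Lemma 2.3, $\psi(\delta)\asymp J$ and $\lambda+\delta=o(J)$.

Let $w_0=e^{-t}\in U$ and $q_0=Q_{w_0}$. Then $cq\le q_0\le q$ on $\mathbb R$. Put $v_\lambda=(v^2+\lambda q_0)^{1/2}$. Using $y/(1+y)\le\log(1+y)$, we get
$$\|v_\lambda-v\|^2\le\int\frac{\lambda^2q_0^2}{v^2+\lambda q_0}\,ds\le\lambda J=\delta^2 .$$
We construct $u=u_\delta$ with $Q_u=Q+\lambda q_0$.

Let $x_k$ be the real zeros of $f$ in $D$, with orders $n_k$. The zeros of $Q+\lambda q_0$ near $x_k$ are
$$x_k+\lambda^{1/(2n_k)}\big(c_k\zeta+o(1)\big),\qquad\zeta^{2n_k}=-1,$$
with constants $c_k>0$. Define
$$\epsilon_k=-\operatorname{sgn}\omega(x_k),\qquad y_k=\frac{c_k\lambda^{1/(2n_k)}}{\sin(\pi/(2n_k))},\qquad Y=\sum_ky_k .$$
Start from the outer factor of $Q+\lambda q_0$ given by (F4). Multiply it by the Blaschke factors of the following zeros of $Q+\lambda q_0$ in $\mathbb C_+$: those near the zeros of $f$ in $\mathbb C_+$, and those near the points $x_k$ with $\epsilon_k=1$.

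This choice is symmetric under $z\mapsto-\bar z$, because $\omega$ is even. By (F2) it defines $u\in U$ with $F(u)=v_\lambda$. Lemma 4.1(a) applies with $\theta=C\lambda$. By item 3 of Assumption 2.1, the zeros of $P_u$ cluster around those of $P$ with the correct multiplicities. Near $x_k$ their displacements add up to $i\epsilon_ky_k(1+o(1))$. Hence, uniformly on $\operatorname{Im}z=2r$,
$$\frac{P_u}{P}=1-\sum_k\epsilon_ky_k\frac{i}{z-x_k}+o(Y)+O(\lambda). \tag{14}$$

Choose the sign of $u$ so that $\Phi(ih)>0$ for $w=\tilde u$. For this $w$ we have $a=0$, and there are no zeros $z_j$. Lemma 4.1(a) gives $\eta\le C(\lambda+\delta)$ and $\ell=\log(v_\lambda/v)+O(\lambda)$ for $|t|>r$. Thus
$$\tau_+=O(\lambda),\qquad\tau_-=T+O(\lambda),\qquad T:=\int_{|t|>r}\log\frac{v_\lambda}{v}\,\frac{dt}{\pi t^2}\le CJ .$$
By (10), $\tilde u\to u^\dagger$. By (9),
$$\langle u_0,\tilde u-u^\dagger\rangle\ge\tfrac14|\mu|T-o(J).$$
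By (14) and (F1), $u-\tilde u=-\sum_k\epsilon_ky_kw_{x_k}+o(Y)+O(\lambda)$ in $L^2(0,1)$. Therefore $u\to u^\dagger$, and item 4 of Assumption 2.1 gives
$$\langle u_0,u-\tilde u\rangle=\sum_ky_k|\omega(x_k)|+o(Y)+O(\lambda)\ge cY-C\lambda .$$

It remains to compare $T+Y$ with $J$. The part of $J$ over $|s|>r$ is at most $CT$. The part over $[-r,r]$ is at most $C(Y+\lambda)$, because
$$\int_{\mathbb R}\log(1+b\,s^{-2n})\,ds=C_n\,b^{1/(2n)}\qquad(b>0). \tag{15}$$
Hence $T+Y\ge cJ$ for small $\delta$, and
$$\mathcal R(u)-\mathcal R(u^\dagger)=\lambda\|w_0\|^2-2\langle u_0,u-u^\dagger\rangle\le-cJ .\qquad\square$$

## 5 The Convergence Rates Result

**Theorem 5.1. (Exact Convergence Rates)** *Let Assumption 2.1 hold and $v(s)=O(s^{-2})$. For all sufficiently small $\delta$ the following is true.*

- *If $\alpha\asymp\delta^p/\psi(\delta)$ and $\|v^\delta-v\|\le\delta$, then every minimizer of (2) satisfies*
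$$\|u_\alpha^\delta-u^\dagger\|\le C\psi(\delta)\quad\text{and}\quad\|F(u_\alpha^\delta)-v^\delta\|\le C\delta .$$
- *There are nonnegative data with $\|v^\delta-v\|\le\delta$ such that, for every $\alpha>0$, every minimizer satisfies*
$$\operatorname{dist}(u_\alpha^\delta,S)\ge c\,\psi(\delta).$$

*Without the hypothesis $v(s)=O(s^{-2})$, the first assertion holds with the error bound $C\sqrt{\psi(\delta)}$, and the second holds whenever $q/v\notin L^2$.*

*Proof.* Put $x=\|F(u_\alpha^\delta)-v^\delta\|/\delta$. From $\mathcal T_\alpha(u_\alpha^\delta)\le\mathcal T_\alpha(u^\dagger)$ and (13) we get
$$\delta^px^p+c\,\alpha\|u_\alpha^\delta-u^\dagger\|^\kappa\le\delta^p+C\alpha\,\psi((1+x)\delta)\le C\delta^p(1+x).$$
Since $p>1$, $x$ is bounded. Hence $\|u_\alpha^\delta-u^\dagger\|^\kappa\le C\psi(\delta)$.

If $v(s)=O(s^{-2})$, then $q/v\notin L^2$. Take $v^\delta=F(u_\delta)$ with $u_\delta$ from Theorem 4.4. For every $\alpha$, comparison with $u_\delta$ gives $\mathcal R(u_\alpha^\delta)\le\mathcal R(u_\delta)$. So for all $w\in S$,
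$$\|u_\alpha^\delta-w\|\ge\|w-u_0\|-\|u_\alpha^\delta-u_0\|\ge\sqrt{\mathcal R(u^\dagger)}-\sqrt{\mathcal R(u^\dagger)-c\psi(\delta)}\ge c'\psi(\delta).\qquad\square$$

**Corollary 5.2.** *Let Assumption 2.1 hold.*

*(a) The source condition (3) holds for some $\beta_1<1$ and $\beta_2$ in a neighbourhood of $u^\dagger$ if and only if*
$$\int_{\mathbb R}\frac{ds}{(1+s^2)^2\,v(s)^2}<\infty .$$
*In that case it holds on all of $U$.*

*(b) If $u^\dagger\in H^\sigma(\mathbb R)$ with $\sigma\ge1$, then (3) fails, and no parameter choice has a worst-case error $o(\delta^{1/\sigma})$. If $u^\dagger\in C^\infty(\mathbb R)$, no parameter choice gives a Hölder rate.*

*Proof.* Inequality (3) is the same as
$$(1-\beta_1)\|u-u^\dagger\|^2\le\mathcal R(u)-\mathcal R(u^\dagger)+\beta_2\|F(u)-v\|.$$
So (a) follows from Theorems 4.3 and 4.4 and Lemma 2.3(d).

In (b) we have $v/\sqrt q\in L^2$ and $\sqrt q\notin L^1$, so $q/v\notin L^2$. Lemma 2.3(b) with $e=v\mathbf 1_{|s|>R}$ gives $c/R\le\psi(CR^{-\sigma})$ for $R\ge1$. Thus $\psi(\delta)\ge c\delta^{1/\sigma}$, and Theorem 5.1 applies. □

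**Remark 5.3.** Knowledge of $\psi$ is not needed to attain the upper bounds. By (13) they hold for every minimizer whose residual lies between $\delta$ and $C\delta$, since such a minimizer satisfies $\mathcal R(u_\alpha^\delta)\le\mathcal R(u^\dagger)$.

In [10] the minimization is restricted to a compact set. Our upper bounds remain valid on any compact subset of $U$ containing $u^\dagger$. The lower bound remains valid on an $H^\varepsilon(\mathbb R)$ ball, $0<\varepsilon<1/2$, with $u^\dagger$ in its interior. Indeed, $\|u_\delta\|_{H^\varepsilon}^2=\|u^\dagger\|_{H^\varepsilon}^2+\lambda\|w_0\|_{H^\varepsilon}^2$.

**Remark 5.4.** The results relate to earlier work as follows.

1. Variational inequalities with a general concave function of the residual, and the derivation of rates from them, are standard [6, 11]. Flemming [8] showed under weak continuity assumptions that some such function always exists. Theorems 4.3 and 4.4 identify it for (1) and show that it is optimal when $q/v\notin L^2$.

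2. The description of $S$ by reflection of zeros is due to Akutowicz [1] and Walther [13]. Jaming, Kellay and Perez [12] study how such reflections affect stability in the Paley–Wiener class.

3. Barnett, Epstein, Greengard and Magland [3] showed in a discrete model that infinitesimal translations typically destroy Lipschitz stability, and that smoothing makes reconstruction harder. Corollary 5.2 is a quantitative counterpart in the continuous one-dimensional setting.

4. Barclay [2] and Ephremidze, Shargorodsky and Spitkovsky [7] estimate the distance between two outer spectral factors by means of the $L^1$ distance of the logarithms of their moduli. The case $\kappa=2$ of (10) is an estimate of this kind. The case $\kappa=1$ uses the compact support to remove the square root, and this is what makes the upper and lower bounds meet.

## 6 First Example: Solutions Vanishing at the Edges

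Let a solution $w\in C^{m+2}[0,1]$, $m\ge0$, have vanishing derivatives of all orders below $m$ at both endpoints. Assume that $|w^{(m)}(0)|\ne|w^{(m)}(1)|$ and that $v$ has no zeros. Integration by parts gives $v(s)\asymp(1+|s|)^{-m-1}$. An instance is $w(t)=e^{-t}\sin^m(\pi t)$, for which
$$\hat w(z)=\text{const}\cdot\frac{1-(-1)^me^{iz-1}}{\prod_{j=0}^m\big(z+i+\pi(m-2j)\big)} .$$
Let $u_0$ be any guess satisfying Assumption 2.1, for instance $e^{-t}$.

- If $m=0$, then $q/v\in L^2$. The source condition (3) holds, with no alignment of phases and no closeness of $u_0$ to $u^\dagger$.

- If $m\ge1$, the substitution $s=\lambda^{-1/(2m)}x$ in (4) gives $J(\lambda)\asymp\lambda^{1/(2m)}$. The exact rate is
$$\psi(\delta)\asymp\delta^{2/(2m+1)},\qquad\text{attained for }\alpha\asymp\delta^{\,p-2/(2m+1)} .$$

For $m=1$ the rate $\delta^{2/3}$ is better than $\sqrt\delta$, although (3) fails. For $m\ge2$ no parameter choice reaches $\sqrt\delta$ in the worst case.

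## 7 Second Example: B-Splines

Let $u^\dagger$ be the $n$-fold convolution of the indicator function of $[0,1/n]$, with $n\ge2$. Then
$$v(s)=\text{const}\cdot\Big|\frac{\sin(s/(2n))}{s}\Big|^n .$$
All zeros of $f$ are real, so $S=\{\pm u^\dagger\}$ by (F3). Assumption 2.1 holds for a generic guess with $\langle u_0,u^\dagger\rangle>0$.

On the interval of length $2\pi n$ centred at the zero $2\pi nj$, $j\ne0$, we have
$$\frac{\lambda q}{v^2}\le C\lambda\,|j|^{2n-2}\,|s-2\pi nj|^{-2n}.$$
By (15) this interval contributes at most $C\lambda^{1/(2n)}|j|^{-1-1/n}$ to $J(\lambda)$. The central interval contributes $O(\lambda)$. Summing over $j$ gives $J(\lambda)\le C\lambda^{1/(2n)}$. Together with Lemma 2.3(c), this shows that the exact rate is
$$\psi(\delta)\asymp\delta^{2/(2n+1)} .$$

The hat function ($n=2$) is therefore recovered at the rate $\delta^{2/5}$. Its data have the same envelope $s^{-2}$ as those of $e^{-t}\sin(\pi t)$, whose rate is $\delta^{2/3}$. The difference comes from the real zeros of $v$, which the integral in (4) accounts for together with the decay.
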